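\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\gK}{\mathcal{K}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\mat}{mat}

\title{Bi-level Score Matching Learns Bounded-Degree Latent Factor Graphs on Unknown Overcomplete Frames in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
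\maketitle

\begin{abstract}
Score matching trains energy-based latent variable models without the partition function, but its guarantees for deep energies stop at stationary points. We prove a global, polynomial-time guarantee for models in which unknown linear filters feed many overlapping latent modules. There may be more filters than visible dimensions, and the graph joining filters to modules is unknown. We assume that this graph has bounded degree, that the filters form a bounded and locally well-conditioned frame, that the modules come from a known nondegenerate analytic family, and that the filter responses satisfy a moment condition. The moment condition holds at any fixed interaction strength when the $\ell_1$ width is bounded, so no mixing or isoperimetry is needed. From visible samples in dimension $n$, our algorithm recovers the subspace read by each module and learns the distribution to total variation distance $\eps$. It runs in time $(n/\eps)^{O(1)}$, with an exponent that depends on the family and on the constants in the assumptions. The algorithm alternates between convex score matching over features built from a list of candidate filters and decoding a better list from the fitted score. Each round halves a global error, up to the target tolerance.
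\end{abstract}

\section{Introduction}

Many energy-based latent variable models (EBLVMs) share one design. A bank of linear filters is applied to the data, and small groups of responses are passed to nonlinear modules with their own latent variables. Gaussian restricted Boltzmann machines (GRBMs)~\cite{welling} and overcomplete products of experts~\cite{teh} use one response per module. Topographic models~\cite{osindero} and convolutional energies use several, and neighboring modules share filters.

Score matching (SM)~\cite{hyvarinen} removes the partition function from training. Bao et al.~\cite{bao} extended it to general EBLVMs through a bi-level problem whose lower level fits a variational posterior. They showed that their algorithm reaches an approximate stationary point when the lower level is strongly convex. The higher level is nonconvex, so this does not say whether the model is learned.

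Global guarantees for graphical models, including those that hold at low temperature~\cite{bresler,vuffray,klivans}, use the coordinates in which the model is sparse. With unknown filters these coordinates are hidden. With more filters than dimensions, no change of basis reveals them. The moments offer no evident substitute, because the responses are dependent and their joint law involves the partition function. This leads to the question:

\begin{center}
\emph{Can an EBLVM with unknown overcomplete filters and overlapping nonlinear modules\\ be learned in polynomial time, even when its Markov chains mix slowly?}
\end{center}

We answer yes under the assumptions of Theorem~\ref{thm:main}: bounded degree, a bounded and locally well-conditioned frame, a known regular family of modules, and a moment condition. The last follows from a bound on the $\ell_1$ width (Proposition~\ref{prop:width}), the usual hypothesis in Ising model learning. No parameter has to be small or random. The guarantee is in total variation, although a small Fisher divergence does not by itself control the weights of separated modes~\cite{wenliang}.

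Our algorithm has two levels, which differ from those of~\cite{bao}. Its state is a list of candidate filters. The lower level fits the score by convex SM, with an error that is an arbitrarily small constant fraction of the distance from the true filters to the list (Theorem~\ref{thm:lower}). The higher level turns any score estimate into a new list whose distance is at most a constant times the score error (Lemma~\ref{lem:transfer} and Theorem~\ref{thm:upper}). Neither constant depends on the dimension, so the composition is a contraction and needs no warm start.

\section{Preliminaries}

\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm of a vector or tensor. For linear maps, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Expectations and $\|\cdot\|_2$ refer to the data density $p\propto e^f$ on $\R^n$, $n\ge2$. A symmetric tensor $q\in\Sym^k(\R^n)$ is identified with the polynomial $q(x)=\ip{q}{x^{\otimes k}}$. An integer $\lambda\ge2$ is fixed throughout.

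\textbf{Score matching.} For a smooth vector field $\sigma$ with polynomially bounded derivatives, integration by parts gives~\cite{hyvarinen}
\begin{equation}\label{eq:sm}
\mathcal J(\sigma):=\E\big[|\sigma|^2+2\operatorname{div}\sigma\big]=\|\sigma-\nabla f\|_2^2-\|\nabla f\|_2^2 .
\end{equation}
On a linear space of fields this is a convex quadratic that can be estimated from samples.

\textbf{Latent factor graphs.} Let $U=(u_1,\dots,u_m)\in\R^{n\times m}$ have unit columns, the \emph{filters}. Let $\gH$ be a hypergraph on $[m]$. For an edge $S$, let $U_S$ be its columns, $V_S$ their span, $P_S$ the projector onto $V_S$, and $y_S=U_S^\top v$. Each edge carries latent variables $h_S$, and the energy is
\[
\gE(v,h)=\tfrac12v^\top Av-b^\top v+\sum_{S\in\gH}\gE_S(y_S,h_S).
\]
Put $g_S(y)=\log\int e^{-\gE_S(y,h_S)}dh_S$. The visible log-density is, up to a constant,
\begin{equation}\label{eq:model}
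f(v)=-\tfrac12v^\top Av+b^\top v+F(U^\top v),\qquad F(y)=\sum_{S\in\gH}g_S(y_S).
\end{equation}
Our assumptions involve a module only through $g_S$.

\textbf{Regular families.} A family $\gG$ consists of functions $g(\cdot;\vartheta):\R^r\to\R$ for $r\le\lambda$ and $\vartheta\in\Theta_r$. Each $\Theta_r\subset\R^\lambda$ is a finite, possibly empty, union of compact boxes. We normalize $g(0;\vartheta)=0$. The family is \emph{regular} if:
\begin{enumerate}
\item[(G1)] Each $g(\cdot;\vartheta)$ extends holomorphically to the tube $\max_i|\operatorname{Im}y_i|<1/\lambda$. There $\nabla g$ is bounded by $\lambda$ and is $\lambda$-Lipschitz in $\vartheta$.
\item[(G2)] Each $\partial_1^2\cdots\partial_r^2g(\cdot;\vartheta)$ is integrable, and its Fourier transform is nonzero on a dense set.
\end{enumerate}
Condition (G2) holds whenever this derivative is nonzero and decays exponentially. It expresses that the module couples all of its inputs. Sec.~\ref{sec:examples} gives examples.

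\textbf{Computation.} The learner knows $\lambda$ and $\gG$, and can evaluate $g$ and its derivatives. It does not know $m,U,\gH,A,b$ or the module parameters. We count real arithmetic operations. Singular value decompositions and convex programs are needed only to inverse polynomial accuracy, and we treat them as exact.

\section{Method}

\begin{theorem}[Polynomial-time learning, proof in Appendix~\ref{app:main}]\label{thm:main}
Let $\gG$ be regular, and let $p\propto e^f$ have the form~\eqref{eq:model} with every $g_S\in\gG$. Write $N(i)$ for the union of the edges containing $i$. Suppose that:
\begin{enumerate}
\item[(A1)] Edges have size at most $\lambda$, and none contains another. Each vertex lies in at least one and at most $\lambda$ edges.
\item[(A2)] $\|U\|\le\lambda$, and $|Uy|\ge|y|/\lambda$ whenever $y$ is supported in a set $N(i)\cup S$ with $S\in\gH$. Also $\lambda^{-1}I\preceq A\preceq\lambda I$ and $|b|\le n^\lambda$.
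\item[(A3)] For all $S\in\gH$ and $x\in\R^n$,
\[
\E\, e^{|y_S|^2/\lambda^2}\le\lambda,\qquad \E\big[(x^\top v)^2e^{|y_S|^2/\lambda^2}\big]\le\lambda\,\E(x^\top v)^2 .
\]
\end{enumerate}
Given $\eps\in(0,1/2)$, Algorithm~\ref{alg} uses $(n/\eps)^{C(\lambda,\gG)}$ time and independent samples from $p$. With probability at least $1-\eps$ it returns:
\begin{enumerate}
\item[(a)] exactly one orthogonal projector $\hat P_S$ per edge, with $\|\hat P_S-P_S\|\le\eps$;
\item[(b)] an explicit function $\hat f$ with $\|\nabla\hat f-\nabla f\|_2\le\eps$;
\item[(c)] an explicit convex set $\hat\Omega$ such that $\hat p\propto e^{\hat f}\mathbf 1_{\hat\Omega}$ satisfies $\mathrm{TV}(\hat p,p)\le\eps$.
\end{enumerate}
\end{theorem}

Assumption (A3) allows the covariance of $v$ to have many unbounded eigenvalues, as happens at low temperature. It can be checked from the parameters.

\begin{proposition}[Sufficient conditions for (A3), proof in Appendix~\ref{app:basic}]\label{prop:width}
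Assume (G1), (A1) and (A2). Then (A3) holds, with a larger constant depending only on $\lambda$, in each of these cases:
\begin{enumerate}
\item[(i)] (Bounded width.) $\|U^\top A^{-1}u_i\|_{\ell_1}+|b^\top A^{-1}u_i|\le\lambda$ for all $i$.
\item[(ii)] (Strong log-concavity.) $\nabla^2f\preceq-I/\lambda$, and $|\E\,u_i^\top v|\le\lambda$ for all $i$.
\end{enumerate}
\end{proposition}

\begin{corollary}[Recovery of filters and graph, proof in Appendix~\ref{app:cor}]\label{cor:frame}
In Theorem~\ref{thm:main}, suppose also that $\bigcap_{S\ni i}S=\{i\}$ for every $i$. Then, with bounds of the same form and up to relabeling, one recovers $\gH$ exactly and every $u_i$ to accuracy $\eps$ up to sign.
\end{corollary}

\subsection{The Two Levels}

Euclidean distance is the wrong measure of error for a filter. When the data have distant modes, a short vector $w-u_i$ can have a large response. Let $\Sigma$ be the empirical value of $\E vv^\top$ on a first batch of samples, and put
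\[
\|x\|_*=|\Sigma^{1/2}x|,\qquad \psi(v)=\Sigma^{-1/2}v .
\]
A \emph{list} $\gL$ is a finite set of unit vectors together with $0$. Its error is
\[
\Phi(\gL)=\sum_{i=1}^m\min_{w\in\gL}\|w-u_i\|_*^2 .
\]
False candidates are not penalized. The next three results use the hypotheses of Theorem~\ref{thm:main}, and assume that the first batch is accurate as specified in Appendix~\ref{app:basic}. Let $\tau\in(0,1/2)$ be a tolerance.

The lower level minimizes~\eqref{eq:sm}. Its features are monomials of constant degree in $v$ times trigonometric functions of at most $\lambda$ listed responses.

\begin{theorem}[Lower level, proof in Appendix~\ref{app:lower}]\label{thm:lower}
Fix any $\gamma>0$. Given $\gL$, in time polynomial in $n$, $|\gL|$ and $1/\tau$, one finds a field $\hat\sigma$ such that, with probability at least $1-\tau$,
\[
\|\hat\sigma-\nabla f\|_2^2\le\gamma\,\Phi(\gL)+\tau .
\]
\end{theorem}

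The higher level sees $\hat\sigma$ through averaged derivatives. Constants $k_0,s,K$ are fixed in the appendix. For $Y=(Y_k)\in\bigoplus_{k=k_0}^K\Sym^k(\R^n)$, define linear maps
\begin{equation}\label{eq:M}
M(\sigma)Y=\sum_k\E\big[\nabla^s\ip{Y_k}{\nabla^{k-1}\sigma}\otimes\psi\big],\qquad
M^\circ(\sigma)Y=\sum_k\E\,\nabla^s\ip{Y_k}{\nabla^{k-1}\sigma}.
\end{equation}
The factor $\psi$ is what permits decoding in the norm $\|\cdot\|_*$. Below, $C'$ depends only on $\lambda$ and $\gG$.

\begin{lemma}[Dimension-free transfer, proof in Appendix~\ref{app:basic}]\label{lem:transfer}
For every smooth field $\sigma$ with polynomially bounded derivatives, $\|M(\sigma)\|_F+\|M^\circ(\sigma)\|_F\le C'\|\sigma\|_2$.
\end{lemma}

\begin{theorem}[Higher level, proof in Appendix~\ref{app:upper}]\label{thm:upper}
Given any matrix $\hat M$ of the same shape as $M(\nabla f)$, and fresh samples, one finds in time $(n/\tau)^{C'}$ a list $\gL$ such that, with probability at least $1-\tau$,
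\[
\Phi(\gL)\le C'\|\hat M-M(\nabla f)\|_F^2+\tau .
\]
\end{theorem}

The error in $\hat M$ need not be small. In the first round it may erase a constant fraction of the modules.

\subsection{Alternating Optimization}

Choose $\gamma$ small compared with the constants in Lemma~\ref{lem:transfer} and Theorem~\ref{thm:upper}, which do not depend on it. One round then gives
\begin{equation}\label{eq:contract}
\Phi(\gL_{\rm new})\le\tfrac12\Phi(\gL)+C'\tau .
\end{equation}
Each list replaces the previous one, so list sizes do not compound. After logarithmically many rounds we remove the false candidates and fit an energy on the subspaces that remain. This pruning is what turns score accuracy into accuracy in total variation.

\begin{algorithm}[h]
\caption{Bi-level score matching with list decoding}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\tau$ to a sufficiently high power of $\eps/n$, estimate the second and fourth moments, and set $\gL\leftarrow\{0\}$
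\FOR{$O(\log(n/\tau))$ rounds}
\STATE Fit $\hat\sigma$ by convex SM on the features of $\gL$ (Theorem~\ref{thm:lower})
\STATE Estimate $M(\hat\sigma)$ and decode a new list $\gL$ from it (Theorem~\ref{thm:upper})
\ENDFOR
\STATE Test spans of listed vectors against $M^\circ(\hat\sigma)$ and keep the maximal ones (Appendix~\ref{app:main})
\STATE Fit $\hat f$ by convex SM on these subspaces and form $\hat\Omega$ (Appendix~\ref{app:main})
\end{algorithmic}
\end{algorithm}

\section{Related Work}

Later work on EBLVMs gives variational estimates of the score and its gradient~\cite{bao2} and other bi-level objectives~\cite{kan}. The statistical efficiency of SM is tied to isoperimetry in~\cite{koehler}. Polynomial sample bounds are proved for exponential families with known polynomial statistics in~\cite{pabbaraju,smedira}, where the objective is convex. The algorithms for Markov random fields in~\cite{bresler,vuffray,klivans,shah} observe the variables of the graph directly.

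For binary RBMs there are algorithms under ferromagnetism or norm bounds, together with hardness results based on noisy parity~\cite{bkm,gkk}. Jaffe et al.~\cite{jaffe} consistently estimate a class that includes GRBMs. They need linearly independent weights, and in general time exponential in the number of hidden units. We know of no earlier polynomial-time guarantee for overlapping multivariate factors on an unknown overcomplete frame.

Several of our tools have precedents. Averaged derivatives are used to recover network weights in~\cite{janzamin}, with labels and a known input density. Our initialization adapts Gaussian contraction and spectral truncation from~\cite{mss,ss}; the latter paper also uses Frobenius error to bound the number of lost components. Searching a flattening's column space for rank-one tensors is the idea behind the subspace power method~\cite{kileel}. Trading list size for precision appears in list-decodable subspace recovery~\cite{bakshi}. Lemma~\ref{lem:transfer} follows the standard proof that the divergence operator is bounded in Malliavin calculus~\cite{nualart}, and Lemma~\ref{lem:dense} is a Wiener-type Tauberian argument.

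\section{Examples}\label{sec:examples}

\subsection{GRBM}

Take singleton edges and $g(y)=\log\cosh(ay+c)$, up to a constant, with $a,1/a,c$ bounded. The local condition in (A2) says that the filters are pairwise separated in angle. Theorem~\ref{thm:main} therefore covers overcomplete GRBMs of bounded width with separated filters.

This class already contains hard sampling problems. Take $A=I$, zero biases, and weights with Gram matrix $\beta(4I-B)$, where $B$ is the adjacency matrix of a cubic graph. The hidden units then follow the antiferromagnetic Ising model on that graph. For a large constant $\beta$, its partition function has no fully polynomial randomized approximation scheme unless $\mathrm{NP}=\mathrm{RP}$~\cite{sly}.

\subsection{Deep Overlapping Modules}

For $r\ge2$, put $t_i=\tanh(a_iy_i+c_i)$ with $a_i,1/a_i,c_i$ bounded, and let
\[
g(y)=\Psi(t;\vartheta)\qquad\text{or}\qquad g(y)=\sum_i\log\cosh(a_iy_i+c_i)+\Psi(t;\vartheta).
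\]
Suppose $\Psi$ is analytic near $[-1,1]^r\times\Theta_r$ and $\partial_1\cdots\partial_r\Psi(\cdot;\vartheta)\not\equiv0$ for each $\vartheta$. Then (G1) holds for large $\lambda$. Also $\partial_1\cdots\partial_rg$ is nonzero and decays exponentially with all its derivatives, which gives (G2).

The first form includes fixed-size analytic networks of any depth. The second includes small deep Boltzmann machines with internal energy $H$, for which $\Psi=\log\sum_he^{-H(h)}\prod_{i\le r}(1+h_it_i)$.

For a concrete frame, let $U$ be block diagonal, repeating one fixed overcomplete block in general position, and apply an unknown rotation. With $A=I$ and $b=0$ the width is bounded. Any hypergraph satisfying (A1) is allowed, including an expander, provided the block dimension is at least $\max|N(i)\cup S|$.

The exponent in Theorem~\ref{thm:main} should be expected to grow with $\lambda$. A noisy parity on $S$ gives vectors $z\in\{\pm1\}^n$ with density proportional to $1+\frac12\prod_{i\in S}z_i$. Draw half-normal magnitudes $|v_i|$, and give $v_i$ the sign $z_i$ with probability $(1+\tanh|v_i|)/2$. The result follows our model with the single module $\log(1+\frac12\prod_{i\in S}\tanh v_i)$. An exponent independent of $\lambda$ and $\gG$ would thus solve $r$-sparse noisy parity in time $C_rn^{O(1)}$, which is conjectured to be impossible.

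\section{Conclusion and Discussion}

Under (A1)--(A3), a latent factor graph with regular modules can be learned in polynomial time even though its variables are unknown overcomplete projections of the data. The algorithm never samples from a model or evaluates a partition function.

The result has clear limits. The exponent comes from a compactness argument and is not practical. The data must follow the model, and the output is a marginal energy that need not belong to the original family. The modules are conditionally independent given $v$, so globally coupled posteriors such as the deep model of~\cite{bao} are not covered. We also have not established (A3) for dense random frames at low temperature.

\appendix
\section{Proofs and Derivations}

Constants $C,c>0$, and those implied by $O(\cdot)$, depend only on $\lambda$. A subscript $k$ or $j$ allows dependence on that index. Constants $C'$ may also depend on $\gG$, on a small constant $\eps_1$ fixed in Appendix~\ref{app:upper}, and on the resulting order $K$. Constants $C$ never depend on $\eps_1$.

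\subsection{Basic Estimates and Proofs of Proposition~\ref{prop:width} and Lemma~\ref{lem:transfer}}\label{app:basic}

We have $m=\|U\|_F^2\le\lambda^2n$. By (A2), $P_S\preceq\lambda^2U_SU_S^\top$, so
\begin{equation}\label{eq:frame}
\textstyle\sum_SP_S\preceq CI .
\end{equation}
By Cauchy's estimates, the derivatives of $g$ of each order $k\ge1$ are bounded on $\R^r$ and Lipschitz in $\vartheta$, with constant $C_k$. The contribution of $F$ to $\ip{\nabla^{k+1}f}{x\otimes X}$ is therefore at most $C_k\sum_S|P_Sx|\,|(P_S\otimes I)X|$. By Cauchy--Schwarz and~\eqref{eq:frame},
\begin{equation}\label{eq:flat}
\nabla^{k+1}f(v):\R^n\to(\R^n)^{\otimes k}\quad\text{has operator norm at most }C_k\qquad(k\ge1).
\end{equation}
In particular $\E\nabla f\nabla f^\top=-\E\nabla^2f\preceq CI$. Since $\E[(x^\top\nabla f)(x^\top v)]=-|x|^2$, it follows that $\E vv^\top\succeq cI$.

For $G\ge0$ and $a\in\R^n$, the substitution $v\mapsto v+a$ gives
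\begin{equation}\label{eq:shift}
\E\big[G(v)e^{a^\top Av}\big]\le\exp\big(\tfrac12a^\top Aa+b^\top a+C\|U^\top a\|_{\ell_1}\big)\,\E\, G(v+a).
\end{equation}
With $G=1$, this shows that $|v|$ has exponential tails at scale $n^C$. Every expectation that the algorithm needs is thus of an explicit function with polynomially bounded second moment. By Chebyshev's inequality, polynomially many fresh samples give any inverse polynomial accuracy and failure probability. We use this without further comment.

\begin{proof}[Proof of Proposition~\ref{prop:width}]
(i) In~\eqref{eq:shift}, take $a=A^{-1}U_St$ and $G=1$ or $G=(x^\top v)^2$. Using $|x|^2\le C\E(x^\top v)^2$, we obtain $\E[Ge^{t^\top y_S}]\le Ce^{C|t|^2}\E G$. Average over $t\sim\mathcal N(0,cI)$ with $c$ small.

(ii) Gaussian concentration for strongly log-concave measures gives $\E e^{c|y_S|^2}\le C$ and
\[
\E(x^\top v)^4\le C\big(|x|^2+\E(x^\top v)^2\big)^2\le C\big(\E(x^\top v)^2\big)^2.
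\]
Apply Cauchy--Schwarz.
\end{proof}

\textbf{The first batch.} We take it large enough that its second and fourth moment tensors are within $\eps_1$ of the true ones, with probability at least $1-\tau$. We condition on this event. For $\eps_1\le c$ we then have $\Sigma\succeq cI$ and $\frac12I\preceq\E\psi\psi^\top\preceq2I$. Consequently $|x|\le C\|x\|_*$, and $|\E[G\otimes\psi]|\le\sqrt2\|G\|_2$ for any tensor-valued $G$.

Let $\hat\E$ denote the average over this batch, and define the convex set
\[
\gK=\big\{w:\ \|w\|_*\le C_0,\ \ \hat\E[(w^\top v)^2\psi\psi^\top]\preceq C_0^2I\big\}.
\]
By (A3), we can choose $C_0=C_0(\lambda)$ so that every $u_i$ lies in $\gK$. A unit vector in $2\gK$ is called \emph{admissible}. For admissible $w$,
\begin{equation}\label{eq:fourth}
\E\big[(w^\top v)^2(x^\top v)^2\big]\le C\|x\|_*^2\quad\text{for all }x.
\end{equation}
To \emph{clean} a vector $x$, project it onto $\gK$ in the norm $\|\cdot\|_*$ and divide by the Euclidean length. Discard it if that length is below $1/2$. If $\|x-u_i\|_*\le c$, the result is admissible and lies within $C\|x-u_i\|_*$ of $u_i$ in the same norm.

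\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
For a tensor field $Z=(Z_a)_{a\le n}$, the adjoint of $\nabla$ in $L^2(p)$ is $\nabla^*Z=-\sum_a(\partial_aZ_a+\partial_af\,Z_a)$. Put $\|Z\|_{H^j}^2=\sum_{l\le j}\|\nabla^lZ\|_2^2$. Integration by parts gives
\[
\|\nabla^*Z\|_2^2=\E\sum_{a,b}\big(\ip{\partial_bZ_a}{\partial_aZ_b}-\partial_{ab}f\,\ip{Z_a}{Z_b}\big)\le C\|Z\|_{H^1}^2 .
\]
The commutator $\nabla^j\nabla^*Z-\nabla^*\nabla^jZ$ is a sum of at most $2^j$ terms. Each applies $\nabla^{l+1}f$, for some $1\le l\le j$, to one index of $\nabla^{j-l}Z$. So~\eqref{eq:flat} yields $\|\nabla^*Z\|_{H^j}\le C_j\|Z\|_{H^{j+1}}$. For a scalar function $\varphi$, iteration gives
\[
|\E\ip{\nabla^k\varphi}{Z}|=|\E[\varphi\,(\nabla^*)^kZ]|\le C_k\|\varphi\|_2\|Z\|_{H^k}.
\]
Take $Z$ constant, or $Z=\sum_a\psi_aT_a$ with constant tensors $T_a$. In the second case $\|Z\|_{H^k}^2\le C\sum_a|T_a|^2$. By duality,
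\[
|\E\nabla^k\varphi|+|\E[\nabla^k\varphi\otimes\psi]|\le C_k\|\varphi\|_2.
\]
Square, and sum over the coordinates $\varphi$ of $\sigma$ and the orders in~\eqref{eq:M}.
\end{proof}

\subsection{Isolating and Linearizing a Module}

Let $\gA_k$ be the set of multi-indices $\alpha\in\mathbb N^m$ of degree $k$ whose support lies in an edge. Define symmetric tensors $z_\alpha$ by $(Uy)^{\otimes k}=\sum_\alpha y^\alpha z_\alpha$. Then $\ip q{z_\alpha}$ is the coefficient of $y^\alpha$ in $q(Uy)$, and
\begin{equation}\label{eq:chain}
\nabla^kf(v)=\sum_{\alpha\in\gA_k}\partial^\alpha F(U^\top v)\,z_\alpha\qquad(k\ge3).
\end{equation}

\begin{lemma}\label{lem:dual}
There is $k_0=k_0(\lambda)\ge3$ such that for every $k\ge k_0$ there are symmetric tensors $(z_\alpha^*)_{\alpha\in\gA_k}$ with $\ip{z^*_\alpha}{z_\beta}=\delta_{\alpha\beta}$ for $\alpha,\beta\in\gA_k$, and $\sum_\alpha z_\alpha^*z_\alpha^{*\top}\preceq C_kI$.
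\end{lemma}

\begin{proof}
Let $(\ell_{ij})_{j\in N(i)}$ be the dual basis of $(u_j)_{j\in N(i)}$ in their span, and put $\ell_i=\ell_{ii}$. For an edge $S\not\ni i$, let $\ell_i^S$ be the dual vector of $u_i$ within $N(i)\cup S$. All these vectors have norm at most $\lambda$. Since $\ell_i\ell_i^\top\preceq\lambda^4U_{N(i)}U_{N(i)}^\top$, we have $\sum_i\ell_i\ell_i^\top\preceq CI$.

Set $\mu=(2\lambda^2)^{-\lambda}$. Call an edge \emph{near} $i$ if it contains some $l\ne i$ with $|\ip{\ell_i}{u_l}|>\mu$. Such an $l$ lies outside $N(i)$, so the edge does not contain $i$. The number $J_i$ of near edges is at most $\lambda^5/\mu^2$.

Given $\alpha\in\gA_k$, choose $i=i(\alpha)$ with $\alpha_i\ge k/\lambda$. For large $k$ we have $\alpha_i\ge J_i+2$, and we define
\[
q_\alpha(x)=\ip{\ell_i}x^{\alpha_i-J_i}\prod_{S\text{ near }i}\ip{\ell_i^S}x\prod_{j\in N(i)\setminus\{i\}}\ip{\ell_{ij}}x^{\alpha_j}.
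\]
To compute $\ip{q_\alpha}{z_\beta}$, substitute $x=Uy$ with $y$ supported on $\supp\beta$. There are three cases.
\begin{itemize}
\item If $i\in\supp\beta$, then $\supp\beta\subset N(i)$ and $q_\alpha(Uy)=y^\alpha$. The coefficient is $\delta_{\alpha\beta}$.
\item If $\supp\beta$ lies in a near edge, the coefficient is $0$.
\item Otherwise $\nu:=\max_{l\in\supp\beta}|\ip{\ell_i}{u_l}|\le\mu$. The coefficients of each linear factor have $\ell_1$ norm at most $\lambda^2$, and those of $\ip{\ell_i}{Uy}$ at most $\lambda^2\nu$. Hence $|\ip{q_\alpha}{z_\beta}|\le\lambda^{2k}\nu^{\alpha_i-J_i}\le C2^{-k}\nu^2$.
\end{itemize}
So the matrix $B_{\alpha\beta}=\ip{q_\alpha}{z_\beta}-\delta_{\alpha\beta}$ satisfies
\[
|B_{\alpha\beta}|\le C2^{-k}\sum_{l\in\supp\beta}\ip{\ell_{i(\alpha)}}{u_l}^2.
\]
Each vertex is in the support of at most $\lambda(k+1)^\lambda$ indices. Both $\sum_lu_lu_l^\top$ and $\sum_i\ell_i\ell_i^\top$ are bounded, so all absolute row and column sums of $B$ are at most $C(k+1)^\lambda2^{-k}$. For $k\ge k_0$, Schur's test gives $\|B\|\le1/2$.

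For symmetric $X$ we have $|\ip{q_\alpha}X|\le\lambda^{k-1}|X(\ell_{i(\alpha)},\cdot)|$, and so $\sum_\alpha\ip{q_\alpha}X^2\le C_k|X|^2$. Take $z^*_\alpha=\sum_\beta((I+B)^{-1})_{\alpha\beta}\,q_\beta$.
\end{proof}

From now on $s=\lambda k_0$.

\begin{lemma}\label{lem:dense}
For each $\eps_1>0$ there are $K$ and a finite set $\gQ$ of operators $Q=\sum_\beta c_\beta\partial^\beta$ with the following property. Each operator acts on some $\R^r$, and uses only indices with $k_0\le|\beta|\le K$ and all $\beta_i\ge2$. For every $g\in\gG$ on $\R^r$ and every monomial $\pi=y^\alpha/\alpha!$ of degree $s$ or $s+1$, some $Q\in\gQ$ satisfies
\begin{equation}\label{eq:dense}
|\nabla^s(Qg-\pi)(0)|\le\eps_1,\qquad|\nabla^{s+1}(Qg-\pi)(y)|\le\eps_1(1+|y|)\quad\text{for all }y\in\R^r.
\end{equation}
\end{lemma}

\begin{proof}
Fix $g$, and put $\mathcal I=\partial_1^2\cdots\partial_r^2g$. Map a function $\chi$ to the pair $\big(\nabla^s\chi(0),\ \nabla^{s+1}\chi/(1+|y|)\big)$. For $\chi=\pi$ and $\chi=\partial^\beta\mathcal I$, the second entry is continuous and vanishes at infinity. A continuous functional on such pairs has the form
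\[
\Lambda(\chi)=\ip a{\nabla^s\chi(0)}+\int\ip{\nabla^{s+1}\chi}{d\mu}
\]
with $\mu$ a finite tensor-valued measure. Suppose $\Lambda(\partial^\beta\mathcal I)=0$ for all $|\beta|\ge k_0$. We show that $\Lambda(\pi)=0$.

By (G1), the function $t\mapsto\Lambda(\mathcal I(\cdot+t))$ is real analytic. Its derivatives of order at least $k_0$ vanish at $0$, so it is a polynomial. Its distributional Fourier transform is therefore supported at the origin. This transform is also the continuous function $\hat{\mathcal I}(\xi)\Lambda(e^{\mathrm i\xi\cdot})$, so it vanishes identically. By (G2) and continuity, $\Lambda(e^{\mathrm i\xi\cdot})=0$ for all $\xi$. By Fourier inversion, $\Lambda$ vanishes on Schwartz functions.

Multiply $\pi$ by a smooth cutoff at scale $R$. Since $\deg\pi\le s+1$, the derivatives of order $s+1$ stay bounded as $R\to\infty$. Dominated convergence gives $\Lambda(\pi)=0$.

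By the Hahn--Banach theorem, some finite combination $Q$ satisfies~\eqref{eq:dense} with $\eps_1/2$. The same $Q$ works with $\eps_1$ for all nearby $\vartheta$. Compactness of the sets $\Theta_r$ finishes the proof.
\end{proof}

For an edge $S$ and $Q=\sum c_\beta\partial^\beta\in\gQ$ acting on $\R^S$, put $Y_{S,Q}=\sum_\beta c_\beta z_\beta^*$. Each $\beta$ has support exactly $S$, and no other edge contains $S$. By~\eqref{eq:chain},
\begin{equation}\label{eq:isolate}
\sum_k\ip{(Y_{S,Q})_k}{\nabla^kf(v)}=(Qg_S)(y_S),\qquad\sum_{S,Q}Y_{S,Q}Y_{S,Q}^\top\preceq C'I .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix $\eps_0>0$. There is a linear map $\mathcal P$ from bounded Lipschitz functions on $\R^r$ to polynomials of some degree $D$ such that
\begin{equation}\label{eq:poly}
|G(y)-\mathcal PG(y)|\le\eps_0\,(\|G\|_\infty+\operatorname{Lip}G)\,e^{|y|^2/(2\lambda^2)},
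\end{equation}
and the coefficients of $\mathcal PG$ are at most a constant times $\|G\|_\infty$. To construct it, convolve $G$ with a dilated Schwartz kernel of integral one and bandwidth $B$. This changes $G$ by at most $C\operatorname{Lip}G/B$. Then take the Taylor polynomial at $0$. By Bernstein's inequality, the remainder is at most $C\|G\|_\infty(B|y|)^{D+1}/(D+1)!$. Choosing $B$ and then $D$ large gives~\eqref{eq:poly}.

For $i\in S$, put $G=\partial_ig_S$ and $G_j(y;y')=\int_0^1\partial_jG(y'+t(y-y'))\,dt$. These functions are bounded and Lipschitz in both arguments, with constant $C$. Define
\[
H_{S,i}(y;y')=G(y')+\sum_{j\in S}(y_j-y_j')\,\mathcal P[G_j(\cdot;y')](y).
\]
Without $\mathcal P$, the right side equals $G(y)$. Hence
\[
|G(y)-H_{S,i}(y;y')|\le C\eps_0|y-y'|\,e^{|y|^2/(2\lambda^2)}\quad\text{for all }y,y'.
\]
The weight involves only $y$, so we need no tail bound on $y'$.

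Let $w_i\in\gL$ be nearest to $u_i$ in $\|\cdot\|_*$, and let $W_S=(w_i)_{i\in S}$. Consider the field
\[
\sigma^\sharp(v)=-Av+b+\sum_S\sum_{i\in S}u_i\,H_{S,i}(U_S^\top v;W_S^\top v),
\]
which need not be a gradient. By $\|U\|\le\lambda$, (A1) and (A3),
\[
\|\sigma^\sharp-\nabla f\|_2^2\le C\eps_0^2\sum_S\sum_{j\in S}\E\big[((u_j-w_j)^\top v)^2e^{|y_S|^2/\lambda^2}\big]\le C\eps_0^2\,\Phi(\gL).
\]

The field $\sigma^\sharp$ is a sum of $O_{\eps_0}(n)$ terms. Each is a polynomial field of degree at most $D+1$, with polynomially bounded coefficients, times a bounded Lipschitz function of some $W_S^\top v$. Extend that function from $[-T,T]^S$ with period $4T$ by reflection, and replace it by its Fej\'er mean of order $T^2$. This preserves the uniform bound and causes error $O_{\eps_0}(T^{-1}\log T)$ on the cube. For $T$ a sufficiently large polynomial in $n/\tau$, the tail bound on $|v|$ makes the total squared $L^2$ error at most $\tau/4$.

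The resulting field lies in an explicit linear space. This space is spanned by products of a coordinate vector, a monomial of degree at most $D+1$, and a sine or cosine at these frequencies of at most $\lambda$ listed responses. Its dimension and the norm of the coefficient vector are polynomial in $n,|\gL|,1/\tau$. Estimate~\eqref{eq:sm} to accuracy $\tau/4$ uniformly on the corresponding ball of coefficients, and minimize it there. The minimizer has squared error at most $2C\eps_0^2\Phi(\gL)+\tau$. Choose $\eps_0$ with $2C\eps_0^2\le\gamma$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Write $M=M(\nabla f)$ and $\Delta=\hat M-M$. We choose a small $\delta_0$ and then $\eps_1\le c\delta_0$, both depending only on $\lambda$. Lemma~\ref{lem:dense} then fixes $K$ and $\gQ$. Three further constants $\theta_0,\kappa,J$ are chosen last. Until Step 5, constants $C'$ do not depend on these three.

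\textbf{Step 1: a nearly rank-one target.} For $i\in S$, choose $Q_i\in\gQ$ satisfying~\eqref{eq:dense} for $g_S$ and $\pi=y_i^{s+1}/(s+1)!$. Put $Y_{S,i}=Y_{S,Q_i}$. For a tuple $W=(w_j)_{j\in S}$, define
\[
X_i(W)=\E\big[\nabla_v^s\{(Q_ig_S)(W^\top v)\}\otimes\psi\big].
\]
By~\eqref{eq:isolate}, $MY_{S,i}=X_i(U_S)$. For admissible tuples we claim that
\begin{equation}\label{eq:target}
X_i(W)=w_i^{\otimes s}\otimes\Sigma^{1/2}w_i+Z_i(W),
\end{equation}
where $|Z_i(W)|\le C\eps_1$ and $|Z_i(W)-Z_i(W')|\le C\eps_1\max_j\|w_j-w_j'\|_*$.

Indeed, with $\mathcal R=\nabla^s(Q_ig_S-\pi)$,
\[
Z_i(W)=\E\big[W^{\otimes s}\mathcal R(W^\top v)\otimes\psi\big]+w_i^{\otimes s}\otimes\Sigma^{-1/2}(\E vv^\top-\Sigma)w_i .
\]
By~\eqref{eq:dense}, we have $|\mathcal R(y)|\le C\eps_1(1+|y|^2)$ and $|\mathcal R(y)-\mathcal R(y')|\le\eps_1(1+|y|+|y'|)|y-y'|$. The claim follows from~\eqref{eq:fourth} and the accuracy of $\Sigma$.

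\textbf{Step 2: the column space.} For $\alpha\in\gA_s$, let $\mathcal W_\alpha\subset\R^n$ be spanned by the vectors $\E[\partial^{\alpha+\beta}F(U^\top v)\psi]$ with $k_0\le|\beta|\le K$. By (A1), $\dim\mathcal W_\alpha\le C'$. By~\eqref{eq:chain}, the range of $M$ lies in $\sum_\alpha z_\alpha\otimes\mathcal W_\alpha$. Let $\Pi$ project onto this sum.

Let $T_j$ run over the tensors $z_\alpha\otimes e$, with $e$ in an orthonormal basis of $\mathcal W_\alpha$. Lemma~\ref{lem:dual} gives $|\sum_ja_jT_j|\ge c|a|$, and therefore
\begin{equation}\label{eq:lev}
\Pi\preceq C\textstyle\sum_jT_jT_j^\top .
\end{equation}
Each $T_j$ has norm at most $C$ and can be assigned to an edge $S$ with $T_j\in V_S^{\otimes s}\otimes\R^n$. At most $C'$ are assigned to any one edge.

Let $\hat\Pi_\theta$ project onto the left singular vectors of $\hat M$ with singular value above $\theta$. Put $\Delta'=(I-\Pi)\Delta=(I-\Pi)\hat M$. Split any vector by $\Pi$ and $I-\Pi$, and use $\hat\Pi_\theta\preceq I$ on the first part and $\hat\Pi_\theta\preceq\theta^{-2}\hat M\hat M^\top$ on the second. This gives
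\begin{equation}\label{eq:key}
\hat\Pi_\theta\preceq2\Pi+2\theta^{-2}\Delta'\Delta'^\top .
\end{equation}

Let $L_w$ contract the first $s$ modes of a tensor with $w$, and define
\[
e_S^2=\sum_{i\in S}\big(|\Delta Y_{S,i}|^2+\|L_{u_i}\Delta'\|_F^2\big).
\]
By~\eqref{eq:isolate} and $\sum_iL_{u_i}^\top L_{u_i}\preceq UU^\top\otimes I$,
\begin{equation}\label{eq:budget}
\textstyle\sum_Se_S^2\le C'\|\Delta\|_F^2 .
\end{equation}
By~\eqref{eq:lev} and~\eqref{eq:frame}, $\|L_{u_i}\Pi\|_F^2\le C'\sum_{S'}|P_{S'}u_i|^2\le C'$. Also $X_i(U_S)=\hat MY_{S,i}-\Delta Y_{S,i}$. So whenever $e_S\le\theta$ and $i\in S$,
\begin{equation}\label{eq:local}
|(I-\hat\Pi_\theta)X_i(U_S)|\le C'\theta,\qquad\|L_{u_i}\hat\Pi_\theta\|_F\le C' .
\end{equation}

\textbf{Step 3: initialization.} Let $\hat\Pi=\hat\Pi_{\theta_0}$. Flatten a tensor $X$ to an $n\times n^s$ matrix $\mat X$, with the first mode as row index. Let $\rho_1,\rho_2$ be the two partial traces, so that
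\[
\rho_1(XX^\top)=\mat X(\mat X)^\top,\qquad\rho_2(XX^\top)=(\mat X)^\top\mat X .
\]
If $T_j$ is assigned to $S$, then $\rho_1(T_jT_j^\top)\preceq CP_S$ and $\rho_2(T_jT_j^\top)\preceq CP_S\otimes I$. Hence $\rho_a(\Pi)\preceq C_1'I$ for $a=1,2$ and some constant $C_1'$.

Let $O_a$ project onto the eigenvectors of $\rho_a(\hat\Pi)$ with eigenvalue at most $2C_1'+1$. Apply $\rho_a$ to~\eqref{eq:key} and take the trace against $I-O_a$. This gives
\[
\operatorname{rank}(I-O_a)\le2\theta_0^{-2}\|\Delta\|_F^2.
\]
Put $d_i=u_i^{\otimes(s-1)}\otimes\Sigma^{1/2}u_i$. Call $S$ \emph{good} if $e_S\le\theta_0$ and, for all $i\in S$, both $|(I-O_1)u_i|$ and $|(I-O_2)d_i|$ are at most $\theta_0$. The sums $\sum_iu_iu_i^\top$ and $\sum_id_id_i^\top$ have norm at most $C$. With~\eqref{eq:budget}, this shows that at most $C'\theta_0^{-4}\|\Delta\|_F^2$ edges are not good.

Let $\xi$ be a standard Gaussian tensor and $\Gamma(\xi)=O_1\mat(\hat\Pi\xi)O_2$. Both $\E\Gamma\Gamma^\top$ and $\E\Gamma^\top\Gamma$ have norm at most $2C_1'+1$. The tail bound for matrix Gaussian series~\cite{tropp} then states that
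\[
\Pr(\|\Gamma(\xi)\|>t)\le(n+n^s)\exp\big(-t^2/(4C_1'+2)\big).
\]
This is at most $1/2$ for $t=C'\sqrt{\log n}$. For a symmetric set $\mathcal B$ we have $\Pr(\xi-a\in\mathcal B)\ge e^{-|a|^2/2}\Pr(\xi\in\mathcal B)$, by averaging the density ratio at $\pm\xi$. Let $S$ be good, let $i\in S$, and take $a=(t/\theta_0)X_i(U_S)$. With probability at least $\frac12n^{-C'/\theta_0^2}$ we have $\|\Gamma(\xi-a)\|\le t$. On this event, \eqref{eq:target} and~\eqref{eq:local} give
\[
\big\|(\theta_0/t)\Gamma(\xi)-u_id_i^\top\big\|\le C\eps_1+C'\theta_0 .
\]
Since $c\le|d_i|\le C$, the top right singular vector of $\Gamma(\xi)$ is within $C\eps_1+C'\theta_0$ of $\pm d_i/|d_i|$. Reshape it to an $n^{s-1}\times n$ matrix. The top right singular vector of that matrix is similarly close to $\pm\Sigma^{1/2}u_i/\|u_i\|_*$. Multiply it by $\Sigma^{-1/2}$, normalize, and clean, keeping both signs. One of the results is admissible and within $C\eps_1+C'\theta_0\le\delta_0$ of $u_i$ in $\|\cdot\|_*$, once $\theta_0$ is small.

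Polynomially many independent draws therefore give such a candidate for every vertex of every good edge, with probability at least $1-\tau/2$.

\textbf{Step 4: refinement with bounded branching.} Let $\delta_{\min}=(\tau/(\lambda^2n))^{1/2}$. We grow a tree from every choice of $r\le\lambda$ candidates, a parameter in a fine grid of $\Theta_r$, and $r$ operators from $\gQ$. The grid has polynomial size. It is fine enough that, for the grid point nearest to the parameter of $g_S$ and the correct operators, samples give each $X_i(W)$ to accuracy $\kappa\delta_{\min}$. Write $\hat X_i(W)$ for the estimate.

A node at depth $j$ is an admissible tuple $W$ and has scale $\delta=2^{-j}\delta_0$. It is a leaf if $\delta\le\delta_{\min}$. Otherwise put $\hat\Pi=\hat\Pi_{\kappa\delta}$. For each $i$, let $\mathcal N_i$ be a $\kappa\delta$-net of the ball of radius $C\delta$ in the span of the top $J$ left singular vectors of $L_{w_i}\hat\Pi$. The children of $W$ are all tuples obtained by cleaning
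\begin{equation}\label{eq:child}
w_i+\Sigma^{-1/2}\big(o_i-L_{w_i}(I-\hat\Pi)\hat X_i(W)\big),\qquad o_i\in\mathcal N_i .
\end{equation}
A node has at most $(C/\kappa)^{J\lambda}$ children, and the depth is $O(\log(n/\tau))$. So the trees have polynomial size.

Suppose that $\max_{i\in S}\|w_i-u_i\|_*\le\delta$ and $e_S\le\kappa\delta$. We show that some child is within $\delta/2$ of $U_S$. Fix $i\in S$, and write $L=L_{w_i}$ and $\mathcal D=X_i(U_S)-X_i(W)$. Since $\ip{u_i}{w_i}=1-O(\delta^2)$, Eqn.~\eqref{eq:target} gives
\[
|\mathcal D|\le C\delta,\qquad|L\mathcal D-\Sigma^{1/2}(u_i-w_i)|\le C(\delta+\eps_1)\delta .
\]
Now decompose
\[
L\mathcal D=L\hat\Pi\mathcal D-L(I-\hat\Pi)X_i(W)+L(I-\hat\Pi)X_i(U_S).
\]
By~\eqref{eq:local}, the last term has norm at most $C'\kappa\delta$. By~\eqref{eq:local} and $\|L-L_{u_i}\|\le C\delta$, the $(J+1)$st singular value of $L\hat\Pi$ is at most $C'J^{-1/2}+C\delta$. So $L\hat\Pi\mathcal D$ lies within $(C'J^{-1/2}+C\delta+\kappa)\delta$ of some $o_i\in\mathcal N_i$. For this choice, the cleaned vector~\eqref{eq:child} has $\|\cdot\|_*$-distance from $u_i$ at most
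\[
\big[C(\delta_0+\eps_1)+C'(\kappa+J^{-1/2})\big]\delta .
\]
The first term in brackets is at most $1/4$ by the choice of $\delta_0$ and $\eps_1$. Choose $\kappa$ and $J$ so that the second is too.

\textbf{Step 5: the list.} Let $\gL$ consist of $0$ and all vectors at all nodes. For a good edge, Step 4 applies until $\delta\le\delta_{\min}$ or $\delta<e_S/\kappa$. Each of its filters is therefore within $\max(\delta_{\min},e_S/\kappa)$ of $\gL$. Every other filter is within $C$ of $0$. By~\eqref{eq:budget} and the count in Step 3, $\Phi(\gL)\le C'\|\Delta\|_F^2+\tau$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

In this subsection all constants may depend on $\lambda$ and $\gG$.

\textbf{Step 1: contraction.} In each round, estimate $M(\hat\sigma)$ to Frobenius accuracy $\sqrt\tau$. Theorem~\ref{thm:lower}, Lemma~\ref{lem:transfer} applied to $\hat\sigma-\nabla f$, and Theorem~\ref{thm:upper} give~\eqref{eq:contract}. Initially $\Phi\le Cn$. After $O(\log(n/\tau))$ rounds, both $\Phi(\gL)$ and $\|\hat\sigma-\nabla f\|_2^2$ are at most $C\tau$. The failure probability is $O(\tau\log(n/\tau))$.

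\textbf{Step 2: a test for subspaces.} Put $\eta=\tau^{1/4}$ and $M^\circ=M^\circ(\nabla f)$. By Lemma~\ref{lem:transfer}, we obtain an estimate of $M^\circ$ with error $C\eta^2$. Let $\hat\Pi$ project onto its left singular vectors with singular value above $\eta$. Let $\Pi^\circ$ project onto
\[
\mathcal S=\textstyle\sum_S\Sym^s(V_S)=\operatorname{span}\{z_\alpha:\alpha\in\gA_s\}.
\]
The range of $M^\circ$ lies in $\mathcal S$, so $\|(I-\Pi^\circ)\hat\Pi\|\le C\eta$.

Apply Lemma~\ref{lem:dense} to $g_S$ and each monomial of degree $s$. By~\eqref{eq:isolate}, the resulting tensors $M^\circ Y_{S,Q}$ lie in $\Sym^s(V_S)$. Their coefficient matrix in the basis $(z_\alpha)$ is within $C(\lambda)\eps_1$ of the identity, and we may assume this is at most $1/2$. So every unit $X\in\Sym^s(V_S)$ equals $M^\circ Y$ for some $|Y|\le C$. It follows that $|(I-\hat\Pi)X|\le C\eta$.

\emph{Accept} a nonzero span $V$ of at most $\lambda$ listed vectors if $I-\hat\Pi$ has norm at most $C\eta$ on $\Sym^s(V)$. With a large enough constant, a subspace within $C\eta^2$ of each $V_S$ is accepted. We claim that every accepted $V$, with projector $P_V$, satisfies
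\begin{equation}\label{eq:sound}
\min_S\|(I-P_S)P_V\|\le C\eta^{1/\lambda}.
\end{equation}

For each unit $x\in V$, the tensor $x^{\otimes s}$ is within $C\eta$ of $\mathcal S$. Fix one such $x_0$, and write $\Pi^\circ x_0^{\otimes s}=\sum_\alpha a_\alpha z_\alpha$. Pair this with $x_0^{\otimes s}$. Since
\[
\textstyle\sum_\alpha|\ip{z_\alpha}{x_0^{\otimes s}}|\le C\sum_S|P_Sx_0|^2\le C,
\]
some $|a_\alpha|$ is at least $c$. As $s=\lambda k_0$, we can choose $i$ with $\alpha_i\ge k_0$.

Let $q_i$ be the dual tensor of $u_i^{\otimes k_0}$ from Lemma~\ref{lem:dual}. Then $q_i(U_Sy)$ equals $y_i^{k_0}$ if $i\in S$, and equals $0$ otherwise. Hence the polynomial
\[
q_i(x)\prod_{j\in N(i)}\ip{\ell_{ij}}x^{\alpha_j-k_0\delta_{ij}}
\]
has bounded norm and pairs with $z_\beta$ to give $\delta_{\alpha\beta}$. Its value at $x_0$ is $a_\alpha+O(\eta)$. Therefore $|q_i(x_0)|\ge c$.

For each $S\ni i$, choose $\nu_S\perp V_S$ with $|\nu_S|\le1$ and $|P_V\nu_S|=\|(I-P_S)P_V\|$. Let $d\le\lambda$ be the number of these edges. The polynomial
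\[
q(x)=q_i(x)\,\ip{x_0}x^{s-k_0-d}\prod_{S\ni i}\ip{\nu_S}x
\]
has bounded norm and vanishes on every $V_S$. So it is orthogonal to $\mathcal S$, and $|q|\le C\eta$ on the unit sphere of $V$. In bounded dimension and degree, the supremum norm of a product of homogeneous polynomials on the sphere is at least $c$ times the product of their norms, by compactness. Thus $\prod_{S\ni i}\|(I-P_S)P_V\|\le C\eta$, which proves~\eqref{eq:sound}.

\textbf{Step 3: pruning.} For distinct edges, (A1) and (A2) give $\|(I-P_{S'})P_S\|\ge1/\lambda$. Process the accepted subspaces in order of decreasing dimension. Keep $V$ unless a subspace $V'$ already kept has $\|(I-P_{V'})P_V\|\le1/(2\lambda)$.

By induction, the kept subspaces approximate distinct spaces $V_S$. Indeed, let $S$ attain the minimum in~\eqref{eq:sound} for the current $V$. If $\dim V=|S|$, then $V$ approximates $V_S$, and it is kept exactly when it is the first to do so. If $\dim V<|S|$, an approximation of $V_S$ has already been kept, and $V$ is discarded. We obtain exactly one projector per edge, with
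\[
\|\hat P_S-P_S\|\le\zeta:=C\tau^{1/(4\lambda)}.
\]

\textbf{Step 4: the final fit.} Minimize an estimate of $\mathcal J(\nabla\hat f)$, accurate to $\zeta^2$, over the functions
\[
\hat f(v)=-\tfrac12v^\top\hat Av+\hat b^\top v+\textstyle\sum_S\varphi_S(v).
\]
Here $\hat A,\hat b$ obey the bounds in (A2), and $\varphi_S$ is a convex combination of functions $g(W^\top v;\vartheta)$. The $|S|$ columns of $W$ range over a $\zeta$-net of the unit sphere in the range of $\hat P_S$, and $\vartheta$ ranges over a $\zeta$-net of $\Theta_{|S|}$. This is a convex program of polynomial size. By (G1) it has a feasible point with score error at most $n^C\zeta$. So $\|\nabla\hat f-\nabla f\|_2\le n^C\zeta$.

\textbf{Step 5: total variation.} Let $R=C\sqrt{\log(n/\eps)}$ and $R'=(n/\eps)^C$, and define the convex sets
\[
\hat\Omega=\{v:|v|\le R',\ \max_S|\hat P_Sv|\le R/2\},\qquad\Omega=\{v:|v|\le R',\ \max_i|u_i^\top v|\le R\}.
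\]
When $\zeta R'\le1$, we have $\hat\Omega\subset\Omega$. By (A3) and the tail bound on $|v|$, we also have $p(\hat\Omega)\ge1-\eps/2$. Call a quantity \emph{small} if it is at most $(n/\eps)^C\zeta^c$. We show that $\hat f-f$ has small oscillation on $\Omega$.

Replace each $W$ in $\varphi_S$ by $P_SW$ to obtain $\tilde f$. The value and the gradient change by at most $n^C\zeta(1+|v|)$. The difference $\omega=\tilde f-f$ is a quadratic plus $\tilde F(U^\top v)$, where $\tilde F(y)=\sum_S\omega_S(y_S)$ and each $\omega_S$ has bounded derivatives of every fixed positive order. The norm $\|\nabla\omega\|_2$ is small. If $\varphi$ is a partial derivative of $\omega$ of order between $1$ and $k_0$, then
\[
\E(\partial_a\varphi)^2=-\E\big[\varphi\,(\partial_a^2\varphi+\partial_a\varphi\,\partial_af)\big]\le n^C\|\varphi\|_2 .
\]
By induction, $\|\nabla^j\omega\|_2$ is small for $1\le j\le k_0$.

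Fix $\alpha\in\gA_{k_0}$ and $i\in\supp\alpha$. The function $\partial^\alpha\tilde F(U^\top v)=\ip{z_\alpha^*}{\nabla^{k_0}\omega(v)}$ is small in $L^2(p)$. It is also a bounded Lipschitz function of $y_{N(i)}$ alone. To make the bound uniform, we need a lower bound on the probability of small balls.

By (A3) and the pigeonhole principle, for $\varrho\le1$ some ball of radius $\varrho$, centered within $C$ of the origin, contains $y_{N(i)}$ with probability at least $c\varrho^{\lambda^2}$. The Hessian bound in~\eqref{eq:flat} gives $p(v+a)^2/p(v)\le e^{C|a|^2}p(v+2a)$. By Cauchy--Schwarz, every event $\mathcal B$ therefore satisfies
\[
p(\mathcal B+a)^2\le e^{C|a|^2}p(\mathcal B).
\]
By (A2), any translation of $y_{N(i)}$ of length $O(R)$ is produced by some $|a|\le CR$. So every ball of radius $\varrho$ centered in $[-R,R]^{N(i)}$ has probability at least $c\varrho^{2\lambda^2}e^{-CR^2}$.

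Suppose $|\partial^\alpha\tilde F|$ takes the value $t$ somewhere on this cube. It is then at least $t/2$ on a ball of radius $ct$, so its squared $L^2(p)$ norm is at least $ct^{2+2\lambda^2}e^{-CR^2}$. Since $e^{CR^2}$ is polynomial in $n/\eps$, the value $t$ is small. Thus $\nabla^{k_0}\omega=\sum_\alpha\partial^\alpha\tilde F\,z_\alpha$ is uniformly small on $\Omega$.

By Markov's inequality, there is $v_0\in\Omega$ at which all derivatives of $\omega$ of orders $1,\dots,k_0-1$ are small. Taylor's formula on the convex set $\Omega$ shows that $\omega-\omega(v_0)$ is uniformly small there. Hence $\hat f-f$ has small oscillation on $\Omega$.

Finally, take $\tau$ to be a sufficiently high power of $\eps/n$. Then (a) and (b) hold, the total failure probability is at most $\eps$, and the oscillation is at most $\eps/4$. So $\hat p$ is within $\eps/2$ in total variation of $p$ conditioned on $\hat\Omega$. That conditional law is within $\eps/2$ of $p$, which proves (c). \qed

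\subsection{Proof of Corollary~\ref{cor:frame}}\label{app:cor}

Let $\mathcal F$ be a nonempty family of at most $\lambda$ edges, with intersection $T$. Put $B_{\mathcal F}=\sum_{S\in\mathcal F}(I-P_S)$ and $V_T=\operatorname{span}\{u_i:i\in T\}$. Fix $S_1\in\mathcal F$, and for $x\in\R^n$ write $P_{S_1}x=U_{S_1}y$. By (A2), for each $S\in\mathcal F$,
\[
|y_{S_1\setminus S}|\le\lambda|(I-P_S)U_{S_1}y|\le\lambda\big(|(I-P_S)x|+|(I-P_{S_1})x|\big).
\]
Hence $\operatorname{dist}(x,V_T)^2\le Cx^\top B_{\mathcal F}x$. So $B_{\mathcal F}$ has kernel $V_T$, and its other eigenvalues are at least $c$.

Run Algorithm~\ref{alg} with accuracy $c\eps$, and form these matrices from the estimated projectors for all $\mathcal F$. Those with exactly one eigenvalue below the gap give approximations of vectors $\pm u_i$. By hypothesis, every $i$ arises in this way. Distinct filters are separated in angle, so duplicates can be merged. Finally, $|(I-P_S)u_i|$ is $0$ for $i\in S$ and at least $1/\lambda$ otherwise, which determines $\gH$. \qed

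\end{document}
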